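# Minimax-Optimal Estimation of Koopman Generators from Finitely Many Distribution Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman generator can be fitted to unpaired population snapshots by minimizing the residual of the weak continuity equation. Lu et al. (2026) proved that a closed-form estimator converges to the population minimizer $A^*$ if that minimizer is unique and the population is known exactly at all times. We study the problem with $N+1$ snapshots of $n$ samples each. We first show that a regularized closed-form estimator is consistent for every absolutely continuous Wasserstein curve of finite energy. This needs no uniqueness or rank assumption and holds even for $n=1$. We then determine the optimal accuracy. For positive densities on a bounded domain in $\mathbb R^D$, with Hölder smoothness $\alpha>1$ in time and $s>0$ in space, the minimax risk for $A^*$ has exact order
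$$N^{-\alpha}+(nN)^{-\frac{\alpha}{2\alpha+1}}+(nN)^{-\frac{4-2(1/\alpha-1/s)_+}{4+1/\alpha+D/s}} .$$
The upper and lower bounds match for all $n$ and $N$, without logarithmic factors.

## 1 Introduction

Destructive measurements such as single-cell sequencing record each individual once. The dynamics must then be inferred from changes in a distribution that is sampled at a few times. Koopman methods approach this task by fitting a linear generator to a fixed collection of observables.

Lu et al. (2026, Theorem 3.1) gave this fit a geometric meaning. The minimizer $A^*$ of their weak population residual is the best approximation of the canonical Wasserstein velocity by projected linear fields. They also showed that least-squares estimators built from $m$ test functions converge to $A^*$ as $m\to\infty$. Their theorem assumes a unique minimizer and exact integrals over a continuum of times, and it gives no rate in the amount of data. They list sampling, quadrature and regularization errors as outside their analysis.

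In this work we estimate the same $A^*$ from finite data. The observables need not span an invariant subspace, so $A^*$ is in general a nonlinear functional of the whole curve of distributions. It involves both a time derivative and an elliptic equation with unknown coefficients. Our contributions are the following.

- We extend the convergence theorem of Lu et al. to finite samples, discrete times and ridge regularization, and we remove its uniqueness and rank assumptions (Theorem 3.1).
- For Hölder densities, we construct a debiased estimator that attains the rate in the abstract (Theorem 3.2).
- We prove that no estimator improves any of its three terms. When $s>\alpha$, the third term is slower than the classical rate for smooth density functionals.

## 2 Preliminaries

**Problem Formulation and Notation.** Let $\mu_t\in\mathcal P_2(\mathbb R^D)$, $t\in[0,1]$, be the law of the observables. The observation times $0=t_0<\dots<t_N=1$ may be irregular, with $(KN)^{-1}\le t_{k+1}-t_k\le K/N$ for a fixed $K$. We observe independent samples $Z_{k,i}\sim\mu_{t_k}$, $1\le i\le n$. Generators carry the Frobenius norm, and a dot denotes $\partial_t$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the generic constant $c>0$, never depend on $n$ or $N$.

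**Wasserstein Flow and the Population Generator.** Assume $\mu_\cdot\in AC^2([0,1];\mathcal P_2(\mathbb R^D))$. The tangent space at $\mu_t$ is the $L^2(\mu_t)$-closure of gradients of smooth compactly supported functions, and $P_{\mu_t}$ is the orthogonal projection onto it. Let $\mathscr T$ be the Hilbert space of time-dependent tangent fields, with the norm of $L^2(\mathrm dt\,\mathrm d\mu_t)$. The canonical velocity is the unique $v\in\mathscr T$ with $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ (Ambrosio et al., 2008, Chapter 8).

Put $\mathsf TB=(P_{\mu_t}(Bz))_t$. Lu et al. (2026, Theorem 3.1) show that the weak residual objective equals $\frac12\|v-\mathsf TA\|_{\mathscr T}^2$. Its minimizers are therefore the solutions of
$$\mathcal C(A,B)=d(B)\ \text{ for all }B,\qquad \mathcal C(A,B)=\langle\mathsf TA,\mathsf TB\rangle_{\mathscr T},\quad d(B)=\langle v,\mathsf TB\rangle_{\mathscr T}.\tag{1}$$
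We write $A^*$ for the minimizer of least norm. It is their target whenever the minimizer is unique.

**Smooth Population Curves.** Let $\Omega\subset\mathbb R^D$ be bounded, open and convex, with smooth boundary. The class $\mathcal F=\mathcal F(\alpha,s,L)$ consists of all $p:[0,1]\times\overline\Omega\to[1/L,L]$ with $\int_\Omega p_t=1$ and
$$\sup_z\|p(\cdot,z)\|_{C^\alpha}\le L,\qquad \sup_t\|p(t,\cdot)\|_{C^s}\le L .$$
For integer $s$, $C^s$ means $C^{s-1,1}$, and likewise for $\alpha$. When $\alpha>1$, each $p\in\mathcal F$ defines an $AC^2$ curve. The subclass $\mathcal F_\kappa$ is defined by $\mathcal C_p(B,B)\ge\kappa\|B\|^2$ for all $B$, a quantitative form of uniqueness.

## 3 Methods

### 3.1 Closed-Form Estimation for Arbitrary Wasserstein Flows

Take tests $\varphi_1,\varphi_2,\dots$ on $[0,1]\times\mathbb R^D$ that vanish at $t=0$ and $t=1$, have $C^2$ norm at most one, and whose gradients span a dense subspace of $\mathscr T$. One family works for every curve: the normalized functions $\sin(\pi kt)\cos(\xi_l\cdot z)$ and $\sin(\pi kt)\sin(\xi_l\cdot z)$, with $(\xi_l)$ dense in $\mathbb R^D$. Independent Gaussian frequencies are almost surely dense.

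Let $\widehat{\mathbb E}f$ be the trapezoidal rule applied to the averages $n^{-1}\sum_if(t_k,Z_{k,i})$. For $i,j\le m$, set
$$\hat y_j=-\widehat{\mathbb E}[\partial_t\varphi_j],\qquad(\hat GA)_j=\widehat{\mathbb E}[\nabla\varphi_j\cdot Az],\qquad\hat\Gamma_{ij}=\widehat{\mathbb E}[\nabla\varphi_i\cdot\nabla\varphi_j].$$
With $\hat W=(\hat\Gamma+m^{-1}I)^{-1}$, the estimator is
$$\hat A_m=(\hat G^\top\hat W\hat G+m^{-1}I)^{-1}\hat G^\top\hat W\hat y .$$
This is the regularized regression of Lu et al., with tests that extend over many snapshots. Its bias is governed by
$$\mathcal E_m(f)^2=\min_{x\in\mathbb R^m}\Big\|f-\sum_jx_j\nabla\varphi_j\Big\|_{\mathscr T}^2+\frac{|x|^2}m,\qquad \epsilon_m=\sup_{\|\mathsf TB\|_{\mathscr T}\le1}\mathcal E_m(\mathsf TB),\qquad\epsilon_m'=\mathcal E_m(v-\mathsf TA^*).$$

**Theorem 3.1.** *Let $\mu_\cdot\in AC^2([0,1];\mathcal P_2(\mathbb R^D))$. Then $\epsilon_m,\epsilon'_m\to0$. There is $C=C(\mu,K)$ such that, for all sufficiently large $m$ and all $n,N\ge1$,*
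$$\mathbb E\|\hat A_m-A^*\|\le C\Big(\epsilon_m\epsilon_m'+m^{-1}+m^5\big[(nN)^{-1/2}+N^{-1}\big]\Big).$$
*In particular, $m=\lceil N^{1/12}\rceil$ gives $\mathbb E\|\hat A_m-A^*\|\to0$ as $N\to\infty$, for every such curve and any $n\ge1$.*

The proof is in Appendix A.1. We have not optimized the power of $m$.

### 3.2 Debiased Estimation and the Minimax Rate

Our main result identifies the best possible accuracy.

**Theorem 3.2.** *Let $D\ge2$, $\alpha>1$ and $s>0$. There are $L_0,\kappa_0>0$ such that, for $L\ge L_0$, $0<\kappa\le\kappa_0$ and all $n,N\ge1$,*
$$\inf_{\hat A}\sup_{p\in\mathcal F_\kappa}\mathbb E_p\|\hat A-A^*(p)\|\ \asymp\ N^{-\alpha}+(nN)^{-\theta_1}+(nN)^{-\theta_2},$$
*where the infimum is over all estimators and*
$$\theta_1=\frac{\alpha}{2\alpha+1},\qquad\theta_2=\frac{4-2(1/\alpha-1/s)_+}{4+1/\alpha+D/s}.$$
*The constants depend only on $\Omega,\alpha,s,L,\kappa$ and $K$.*

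The upper bound is proved in Appendices A.2–A.4 and the lower bound in Appendix A.5.

**Origin of the three terms.** The first term is the cost of motion between observation times. The second comes from the endpoints: $d(I)=\frac12\int|z|^2\,\mathrm d(\mu_1-\mu_0)$ depends on the curve at only two instants.

The third term comes from the projection $P_{\mu_t}$ acting on rotations. A density wave with amplitude $\delta$, temporal frequency $\omega$ and spatial frequency $\xi$ can move $A^*$ by order $\delta^2(1+\omega/\xi)$, whatever the sign of the wave. The contribution $\delta^2\omega/\xi$ reflects the mass carried by a travelling wave, and it produces the correction $(1/\alpha-1/s)_+$.

**The estimator.** We split the snapshots into five folds. One fold gives a pilot curve $q$, around which we expand $\mathcal C$ and $d$ into multilinear terms of order at most four. Each argument of a term is estimated on its own fold and decomposed into scales. A combination of scales is kept when an explicit bound on its noise is at most a bound on its signal. We then solve (1) with the estimated coefficients.

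## 4 Implications

Write $\theta=\min(\theta_1,\theta_2)$.

**Q1. How should a budget of $nN$ samples be allocated?** The best order is $(nN)^{-\theta}$. It is attained exactly when $N\gtrsim(nN)^{\theta/\alpha}$, which includes one sample per snapshot. Since $\theta<1/2$, no design with equal snapshot sizes and comparable gaps attains the parametric rate.

**Q2. When does the latent dimension affect the rate?** For $\alpha=s$, we have $\theta_2<\theta_1$ exactly when $D>4s+3$.

**Q3. Does the travelling-wave effect change the answer?** Take $D=50$, the latent dimension in the single-cell experiments of Lu et al., with $\alpha=2$ and $s=4$. The optimal exponent is $7/34$. The usual formula for quadratic density functionals, $4/(4+1/\alpha+D/s)$, would predict $8/34$.

## 5 Related Work

**Learning dynamics from distribution snapshots.** The target $A^*$, its geometric description and the closed-form regression are due to Lu et al. (2026). The closest minimax result is that of Yi et al. (2026). They determine the rate for estimating the whole canonical velocity in $L^2$ from snapshots, and their rate also has a grid term. Their classes constrain the velocity rather than the spatial smoothness of the density, and their loss is a norm on velocity fields, so their theorem does not determine the risk for $A^*$.

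Nguyen and Malysheva (2026) bound the error of a finite-basis weak-form drift estimator by a sampling term of order $n^{-1/2}$ plus a quadrature residual. They also give conditional rates for a linearized experiment. Guan et al. (2026) study identifiability of linear stochastic differential equations from marginals. Both works assume autonomous dynamics on the observed space, whereas $A^*$ is defined for any curve.

**Estimation of nonlinear functionals.** The exponent $4s/(4s+D)$ and the random-sign lower bounds behind it go back to Bickel and Ritov (1988) and Birgé and Massart (1995). We use the $\chi^2$ form of that argument (Ingster and Suslina, 2003). Expansion around a pilot, with multiscale truncation of higher-order terms, follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Independent folds for separate arguments appear in Koltchinskii and Li (2023). Chaubet and Divol (2025) apply higher-order debiasing to spectra of weighted Laplacians. The product $\epsilon_m\epsilon_m'$ comes from standard Galerkin duality (Giles and Süli, 2002). The new difficulty here is the time derivative in $d$, which changes both the truncation and the exponent.

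## 6 Conclusions

The weak-residual Koopman generator can be estimated consistently from finite snapshots for every $AC^2$ curve. For Hölder densities we found its exact minimax rate, which is set by the time grid, the endpoints and unresolved density waves. Adaptation to unknown smoothness and designs that sample the endpoints more heavily are natural next questions.

## A Theory

Section A.1 proves Theorem 3.1. Sections A.2–A.4 construct and analyze the estimator of Theorem 3.2, and Section A.5 proves its optimality.

### A.1 Consistency of the closed-form estimator

*Step 1: Density of the Fourier tests.* Gradients of bounded $C^2$ tests belong to $\mathscr T$, by cutoff and mollification. Suppose $f\in\mathscr T$ is orthogonal to the gradients of all the Fourier tests. Completeness of the sines gives $\xi_l\cdot\int\exp(\mathrm i\xi_l\cdot z)f_t\,\mathrm d\mu_t=0$ for almost every $t$ and all $l$. By continuity this holds at every frequency. Hence $\nabla\cdot(f_t\mu_t)=0$, and the tangent field $f_t$ vanishes.

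For any dense family of tests, $\mathcal E_m(f)\to0$ for each $f\in\mathscr T$. Since $\mathcal E_m$ is a seminorm and $\mathsf T$ has finite rank, $\epsilon_m,\epsilon'_m\to0$.

*Step 2: Population error.* Let $Fx=\sum_jx_j\nabla\varphi_j$. The exact versions of $\hat y,\hat G,\hat\Gamma$ are $y=F^*v$, $G=F^*\mathsf T$ and $\Gamma=F^*F$. Put $W=(\Gamma+m^{-1}I)^{-1}$ and $Q=FWF^*$. Then $0\preceq Q\preceq I$ and $\langle f,(I-Q)f\rangle_{\mathscr T}=\mathcal E_m(f)^2$.

The exact estimator is $A_m=(\mathsf T^*Q\mathsf T+m^{-1}I)^{-1}\mathsf T^*Qv$. Both $A_m$ and $A^*$ lie in $(\ker\mathsf T)^\perp$. Since $\mathsf T^*(v-\mathsf TA^*)=0$, the difference $X=A_m-A^*$ solves
$$(\mathsf T^*Q\mathsf T+m^{-1}I)X=-\mathsf T^*(I-Q)(v-\mathsf TA^*)-m^{-1}A^*.$$
Pair this with $X$ and apply Cauchy–Schwarz to the form defined by $I-Q$:
$$(1-\epsilon_m^2)\|\mathsf TX\|_{\mathscr T}^2\le\epsilon_m\epsilon'_m\|\mathsf TX\|_{\mathscr T}+m^{-1}\|A^*\|\|X\| .$$
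On $(\ker\mathsf T)^\perp$ we have $\|X\|\lesssim\|\mathsf TX\|_{\mathscr T}$. Thus $\|X\|\lesssim\epsilon_m\epsilon'_m+m^{-1}$ once $\epsilon_m\le1/2$.

*Step 3: Sampling and quadrature.* Every integrand $f$ in $\hat y,\hat G,\hat\Gamma$ satisfies $|f|+|\partial_tf|+|\nabla f|\lesssim1+|z|$, uniformly in its indices. Second moments are bounded along the curve, so $\operatorname{Var}\widehat{\mathbb E}f\lesssim(nN)^{-1}$. An optimal coupling gives
$$\Big|\int f_t\,\mathrm d\mu_t-\int f_{t'}\,\mathrm d\mu_{t'}\Big|\lesssim|t-t'|+W_2(\mu_t,\mu_{t'}).$$
Hence $t\mapsto\int f_t\,\mathrm d\mu_t$ has uniformly bounded variation, and the quadrature error is $O(1/N)$.

Put $\eta=(nN)^{-1/2}+N^{-1}$. In root mean square, $\hat G-G$ and $\hat y-y$ are $O(\sqrt m\,\eta)$, while $G,y,\hat G,\hat y$ are $O(\sqrt m)$. Also $\|W\|_{\rm op},\|\hat W\|_{\rm op}\le m$, and $\|\hat W-W\|_{\rm op}\le m^2\|\hat\Gamma-\Gamma\|_{\rm op}$ is $O(m^3\eta)$ in root mean square. Therefore $\hat G^\top\hat W\hat G$ and $\hat G^\top\hat W\hat y$ have expected error $O(m^4\eta)$. Subtract the two ridge equations. The inverse has norm at most $m$ and $A_m$ is bounded, so $\mathbb E\|\hat A_m-A_m\|\lesssim m^5\eta$. ∎

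### A.2 Multilinear expansion of the normal equations

From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\varrho$ refer to Lebesgue measure on $\Omega$. For a function of $(t,z)$, $\|\cdot\|_\infty$ is the supremum over both variables. Set
$$a=1/\alpha\in(0,1),\qquad b=1/s,\qquad\gamma=a+Db,\qquad e=(a-b)_+ .$$
Then $\theta=\min(\theta_1,\theta_2)$ satisfies
$$\theta(2+a)\le1,\qquad\theta(4+\gamma)\le4-2e.\tag{2}$$

For a positive $q\in C(\overline\Omega)$ and $f\in L^2(\Omega;\mathbb R^D)$, let $R_qf\in H^1(\Omega)$ be the mean-zero solution of
$$\langle q\nabla R_qf,\nabla\varphi\rangle=\langle f,\nabla\varphi\rangle\qquad\text{for all }\varphi\in H^1(\Omega).$$
We use the gradient estimate for this Neumann problem on a bounded $C^1$ domain (Auscher and Qafsaoui, 2002; Byun and Wang, 2005):
$$\|\nabla R_qf\|_\varrho\le C_\varrho\|f\|_\varrho\qquad(1<\varrho<\infty).\tag{3}$$
The identity $R_{q'}f=R_qf-R_q((q'-q)\nabla R_{q'}f)$ shows that $C_\varrho$ is locally uniform in $q$ for the supremum norm. By Arzelà–Ascoli, it is uniform over all time slices of members of $\mathcal F$.

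For $p\in\mathcal F$, the tangent space is $\nabla H^1(\Omega)$. Hence $P_{\mu_t}(Bz)=\nabla u_B(p)$ with $u_B(p)=R_p(pBz)$. The continuity equation gives
$$\mathcal C_p(A,B)=\int_0^1\langle pAz,\nabla u_B(p)\rangle\,\mathrm dt,\qquad d_p(B)=\int_0^1\langle\dot p,u_B(p)\rangle\,\mathrm dt.\tag{4}$$
Put $w_p=Bz-\nabla u_B(p)$, so that $pw_p$ is orthogonal to gradients. For $p,q\in\mathcal F$ and $h=p-q$, subtracting these relations gives
$$u_B(p)-u_B(q)=R_q(hw_p)=R_p(hw_q).\tag{5}$$

We call a continuous family $(F_t)$ of $r$-linear forms on $L^\infty(\Omega)$ *regular* if, for every slot $i$,
$$|F_t(f_1,\dots,f_r)|\lesssim\|f_i\|_2\prod_{\nu\ne i}\|f_\nu\|_{16}.\tag{6}$$

**Lemma A.1 (Expansion around a pilot).** *Let $p,q\in\mathcal F$ and $h=p-q$. Let $\Phi(p)$ be an entry of $\mathcal C_p$ or $d_p$. Up to an error $O(\|h\|_\infty^4)$, the difference $\Phi(p)-\Phi(q)$ is a sum of seven terms $\mathcal I(h,\dots,h)$. Each $\mathcal I$ is determined by $q$, has order $1\le r\le4$, and is of one of two types:*
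$$\text{static: }\int_0^1F_t(f_1,\dots,f_r)\,\mathrm dt,\qquad\text{dynamic: }\int_0^1\langle\dot f_1,V_t(f_2,\dots,f_r)\rangle\,\mathrm dt .$$
*Here $F$ is regular. The map $V_t$ is multilinear, takes mean-zero values, is $C^1$ in $t$, and satisfies*
$$\|\nabla V_t(f_2,\dots,f_r)\|_\varrho+\|\nabla\dot V_t(f_2,\dots,f_r)\|_\varrho\lesssim\prod_{\nu\ge2}\|f_\nu\|_{\varrho_\nu}\quad\text{if }\ \frac1\varrho=\frac1{16}+\sum_{\nu\ge2}\frac1{\varrho_\nu}<1.\tag{7}$$

*Proof.* Define $V^0=u_B(q)$, $V^1(f)=R_q(fw_q)$, and
$$V^k(f_1,\dots,f_k)=-R_q\big(f_1\nabla V^{k-1}(f_2,\dots,f_k)\big)\qquad(k=2,3).$$
Let $E_k=u_B(p)-\sum_{i\le k}V^i(h,\dots,h)$. By (5), $\|E_0\|_{H^1}\lesssim\|h\|_\infty$. Since $w_p=w_q-\nabla E_0$, induction gives $E_{k+1}=-R_q(h\nabla E_k)$. Hence $\|E_3\|_{H^1}\lesssim\|h\|_\infty^4$. Insert the expansion in (4) and write $p=q+h$. This produces eight terms, one of which is $\Phi(q)$. The terms containing $\dot h$ are the dynamic ones.

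By (3), $\|w_q\|_{16}\lesssim1$. Hölder's inequality and (3) then give (7) for $V^k$. Since $\alpha>1$, the curve $t\mapsto q_t$ is $C^1$ in $L^\infty$. For fixed $f$,
$$\partial_tR_qf=-R_q(\dot q\nabla R_qf),\qquad\partial_tu_B(q)=R_q(\dot qw_q).$$
Differentiating $V^k$ therefore only inserts a bounded factor $\dot q$ and one more operator $\nabla R_q$. This gives (7) for $\dot V^k$. Finally, (6) follows from (7), the Poincaré inequality and Hölder's inequality, because $\frac12+\frac4{16}<1$. ∎

### A.3 Multiscale estimates of the density

**Smoothing in space.** Fix a bi-Lipschitz map from a cube onto $\Omega$, for instance a radial one. The cells of level $\ell\ge0$ are the images of the dyadic cubes of generation $\lceil b\ell\rceil$. Put $\xi_\ell=2^{b\ell}$. Let $\Pi_\ell$ be the $L^2$-orthogonal projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cell.

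Each cell has diameter $O(1/\xi_\ell)$ and contains a ball of radius $c/\xi_\ell$. Thus the kernel $\Pi_\ell(z,z')$ is $O(\xi_\ell^D)$ and vanishes between different cells, and $\Pi_\ell$ is uniformly bounded on every $L^\varrho$. The spaces are nested, so $\Pi'_\ell=\Pi_\ell-\Pi_{\ell-1}$ is an orthogonal projection, where $\Pi_{-1}=0$. Taylor's formula and the Poincaré inequality on cells give
$$\|f-\Pi_\ell f\|_\infty\lesssim2^{-\ell}\|f\|_{C^s},\qquad\|\Pi'_\ell V\|_\varrho\lesssim\xi_\ell^{-1}\|\nabla V\|_\varrho\ \ \text{ if }\int_\Omega V=0.\tag{8}$$

**Smoothing in time.** Divide the snapshots into folds $0,\dots,4$ according to $k\bmod5$, and fix one fold. Put $\omega_j=2^{aj}$ and suppose $\omega_j\le c_0N$. Cover $[0,1]$ by subintervals of length $1/\omega_j$ with bounded overlap. On each one, fit a polynomial of degree $\lfloor\alpha\rfloor$ by least squares to the values $f(t_k)$ in the fold. Glue the fits with a smooth partition of unity whose derivatives are $O(\omega_j)$. This defines $\mathsf S_jf(t)=\sum_k\pi_{jk}(t)f(t_k)$, which reproduces polynomials of degree $\lfloor\alpha\rfloor$.

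If $c_0$ is small, each subinterval contains $\asymp N/\omega_j$ times of the fold, and the rescaled Gram matrices are uniformly positive definite. For $\iota\in\{0,1\}$ it follows that
$$|\partial_t^\iota\pi_{jk}(t)|\lesssim\frac{\omega_j^{1+\iota}}N\,\mathbf 1_{\{|t-t_k|\le1/\omega_j\}},\qquad\|\partial_t^\iota(\mathsf S_jf-f)\|_\infty\lesssim\omega_j^\iota2^{-j}\|f\|_{C^\alpha}.\tag{9}$$
The second bound follows from the first by subtracting the Taylor polynomial of $f$ at $t$. Each fold provides the estimate
$$\hat p_j(t,z)=\sum_k\pi_{jk}(t)\,\frac1n\sum_i\Pi_j(z,Z_{k,i}),\qquad\mathbb E\hat p_j=\mathsf S_j\Pi_jp .$$

**Resolution.** Put
$$M=\min\{nN,(c_0N)^{\alpha/\theta}\},\qquad\varepsilon=M^{-\theta},\qquad J=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad j_0=\lceil J/4\rceil .$$
Then $\varepsilon$ has the order claimed in Theorem 3.2. Since $A^*$ is bounded on $\mathcal F_\kappa$, we may assume that $M$ is large. We have $\omega_J\le c_0N$, and (2) gives $\omega_J/M\le\varepsilon^2$.

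**Lemma A.2 (Pilot).** *Fold $0$ yields $q\in\mathcal F$ such that $\|p-q\|_\infty\lesssim2^{-j_0}$ outside an event of probability $O(\varepsilon)$.*

*Proof.* The bias of $\hat p_{j_0}$ is $O(2^{-j_0})$ by (8) and (9). Its centered part is glued from polynomials on products of subintervals and cells, with $O(2^{\gamma j_0})$ coefficients in rescaled coordinates. Each coefficient is a sum of independent centered variables. Both their individual size and their total variance are $O(2^{\gamma j_0}/M)$.

By (2), $2^{(2+\gamma)j_0}\lesssim M^{1-\theta/2}$. Bernstein's inequality shows that all coefficients are at most $2^{-j_0}$ in absolute value, except with probability $O(M\exp(-cM^{\theta/2}))=O(\varepsilon)$. Take $q$ closest to $\hat p_{j_0}$ in supremum norm within a fixed finite $2^{-j_0}$-net of $\mathcal F$. ∎

We now condition on fold $0$ and assume that the bound of Lemma A.2 holds. For each other fold, put $\hat h_j=\hat p_j-\mathsf S_j\Pi_jq$ and
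$$X_{j_0}=\hat h_{j_0},\qquad X_j=\hat h_j-\hat h_{j-1}\quad(j_0<j\le J).$$
Write $X_j=x_j+\zeta_j$ with $x_j=\mathbb EX_j$. Nestedness gives $X_j=\sum_{\ell\le j}\Pi'_\ell X_j$.

**Lemma A.3 (Signal and noise at one scale).** *For $\iota\in\{0,1\}$ and deterministic $f$,*
$$\|\partial_t^\iota x_j\|_\infty\lesssim\omega_j^\iota2^{-j},\tag{10}$$
$$\mathbb E\Big(\int_0^1\langle\partial_t^\iota\zeta_j,f_t\rangle\,\mathrm dt\Big)^2\lesssim\frac{\omega_j^{2\iota}}M\int_0^1\|f_t\|_2^2\,\mathrm dt,\tag{11}$$
$$\mathbb E\langle\partial_t^\iota\zeta_j(t),f\rangle^2\lesssim\frac{\omega_j^{1+2\iota}}M\|f\|_2^2,\qquad\mathbb E|\partial_t^\iota\zeta_j(t,z)|^2\lesssim\frac{\omega_j^{1+2\iota}\xi_j^D}M.\tag{12}$$
*The same bounds hold for $\Pi'_\ell X_j$, with $\xi_\ell$ in place of $\xi_j$.*

*Proof.* For $j=j_0$, (10) follows from (9) and $\|h\|_\infty\lesssim2^{-j_0}$. For $j>j_0$, apply (8) and (9) to
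$$x_j=\Pi_j(\mathsf S_j-\mathsf S_{j-1})h+\mathsf S_{j-1}\Pi'_jh .$$
Next, $\operatorname{Var}g(Z_{k,i})\le L\|g\|_2^2$ for any $g$. Therefore
$$\operatorname{Var}\int\langle\hat p_j,f_t\rangle\,\mathrm dt\le\frac Ln\sum_k\Big(\int|\pi_{jk}|\,\mathrm dt\Big)\int|\pi_{jk}|\,\|f_t\|_2^2\,\mathrm dt\lesssim\frac1{nN}\int\|f_t\|_2^2\,\mathrm dt .$$
Likewise, $\operatorname{Var}\langle\hat p_j(t),f\rangle\le\frac Ln\sum_k\pi_{jk}(t)^2\|f\|_2^2\lesssim\omega_j\|f\|_2^2/(nN)$. A time derivative multiplies both bounds by $\omega_j^2$. For the pointwise bound take $f=\Pi_j(z,\cdot)$ or $f=\Pi'_\ell(z,\cdot)$. The other bounds pass to $\Pi'_\ell X_j$ because $\Pi'_\ell$ is self-adjoint and bounded on $L^2$ and $L^\infty$. ∎

### A.4 Truncation and the upper bound

Fix a term $\mathcal I$ of order $r$ from Lemma A.1, and assign fold $\nu$ to slot $\nu$. Let $\bar h^{(\nu)}=\sum_jx_j^{(\nu)}=\mathsf S_J^{(\nu)}\Pi_Jh$. By (8)–(10) and $a<1$,
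$$\|h-\bar h^{(\nu)}\|_\infty\lesssim\varepsilon,\qquad\|\partial_t\bar h^{(\nu)}\|_\infty\lesssim1 .$$
Replace the arguments of $\mathcal I$ one at a time. In a dynamic term, replace the first argument last and integrate by parts in $t$ for that step. This gives
$$\mathcal I(h,\dots,h)=\mathcal I(\bar h^{(1)},\dots,\bar h^{(r)})+O(\varepsilon)=\sum_\lambda\mathbb E\hat{\mathcal I}_\lambda+O(\varepsilon).\tag{13}$$
Here $j_0\le j_\nu\le J$, and the indices $\lambda$ are as follows.

- **Static terms.** Take $\lambda=(j_1,\dots,j_r)$ and $\hat{\mathcal I}_\lambda=\mathcal I(X^{(1)}_{j_1},\dots,X^{(r)}_{j_r})$. Put $H=1$, and $\ell_\nu=j_\nu$, $\chi_\nu=1$ for all $\nu$.
- **Dynamic terms.** Take $\lambda=(\ell,j_1,\dots,j_r)$ with $0\le\ell\le j_1$, and use $\Pi'_\ell X^{(1)}_{j_1}$ as the first argument. Put $j'=\max_{\nu\ge2}j_\nu$, with $j'=0$ if $r=1$, and $j_*=\min(j_1,j')$. Put
$$H=\omega_{j_*}/\xi_\ell,\qquad\ell_1=\ell,\qquad\chi_1=\max(1,\omega_{j_1}^{1/2}/\omega_{j_*}),$$
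and $\ell_\nu=j_\nu$, $\chi_\nu=1$ for $\nu\ge2$.

For $i\in S\subset\{1,\dots,r\}$, define
$$\beta_\lambda=H\prod_\nu2^{-j_\nu},\qquad\sigma_{\lambda,S,i}=H\chi_i\,M^{-|S|/2}\prod_{\nu\in S\setminus\{i\}}(\omega_{j_\nu}\xi_{\ell_\nu}^D)^{1/2}\prod_{\nu\notin S}2^{-j_\nu},$$
and let $\sigma_\lambda=\max_{S\ne\emptyset}\min_{i\in S}\sigma_{\lambda,S,i}$.

**Lemma A.4 (Signal and noise of a multilinear block).** *We have $|\mathbb E\hat{\mathcal I}_\lambda|\lesssim\beta_\lambda$ and $\operatorname{Var}\hat{\mathcal I}_\lambda\lesssim\sigma_\lambda^2$.*

*Proof.* Consider a static term and expand each argument as $x+\zeta$. The summand without noise is the mean. It is $O(\beta_\lambda)$ by (6) and (10).

Now take the summand whose noisy slots form $S$, and fix $i\in S$. By (6), it equals $\int\langle\zeta^{(i)}_{j_i},f_t\rangle\,\mathrm dt$, where $f_t\in L^2(\Omega)$ depends only on the other slots. By independence and (11), its second moment is $O(M^{-1}\int\mathbb E\|f_t\|_2^2\,\mathrm dt)$.

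For fixed $t$, $f_t$ is multilinear in the remaining noises. These are independent, centered and finite-dimensional, so $\mathbb E\|f_t\|_2^2$ depends only on their covariances. We may therefore replace them by independent Gaussian fields with the same covariances. A centered Gaussian field $g$ satisfies $\mathbb E\|g\|_{16}^2\lesssim\sup_z\mathbb Eg(z)^2$. Hence (6), (10) and (12) give
$$\mathbb E\|f_t\|_2^2\lesssim\prod_{\nu\in S\setminus\{i\}}\frac{\omega_{j_\nu}\xi_{\ell_\nu}^D}M\prod_{\nu\notin S}4^{-j_\nu}.$$
This proves the static case.

For a dynamic term, put $F_t(f_1,\dots,f_r)=\xi_\ell\langle f_1,\Pi'_\ell V_t(f_2,\dots,f_r)\rangle$. By (7) and (8), both $F$ and $\dot F$ are regular, uniformly in $\ell$. Writing $Y_\nu$ for the arguments, we have
$$\xi_\ell\hat{\mathcal I}_\lambda=\int F_t(\dot Y_1,Y_2,\dots,Y_r)\,\mathrm dt .$$
If $j_*=j_1$, the static argument applies, and the derivative costs a factor $\omega_{j_*}$. Otherwise, integrate by parts:
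$$\xi_\ell\hat{\mathcal I}_\lambda=\big[F_t(Y_1,\dots,Y_r)\big]_0^1-\int\dot F_t(Y_1,\dots,Y_r)\,\mathrm dt-\sum_{\nu\ge2}\int F_t(Y_1,\dots,\dot Y_\nu,\dots,Y_r)\,\mathrm dt .$$
The integrals again cost at most $\omega_{j_*}$. In the boundary terms we use the first bound of (12) in place of (11). This costs $\omega_{j_i}^{1/2}\le\omega_{j_*}\chi_i$. ∎

We estimate $\mathcal I(h,\dots,h)$ by
$$\hat{\mathcal I}=\sum_{\lambda:\ \sigma_\lambda\le\beta_\lambda}\hat{\mathcal I}_\lambda .$$
By (13) and Lemma A.4, its expected absolute error is $O(\varepsilon+\sum_\lambda\min(\beta_\lambda,\sigma_\lambda))$.

**Lemma A.5 (Summation over scales).** $\sum_\lambda\min(\beta_\lambda,\sigma_\lambda)\lesssim\varepsilon$.

*Proof.* Fix $S$, put $k=|S|$, and let $m_\lambda=\min(\beta_\lambda,\min_{i\in S}\sigma_{\lambda,S,i})$. It suffices to show $\sum_\lambda m_\lambda\lesssim\varepsilon$. There are $O(J^5)$ indices and $j_0\ge J/4$, so a uniform bound $m_\lambda\lesssim\varepsilon2^{-cj_0}$ is enough. We call such a case *negligible*.

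*Step 1: One noisy slot.* Let $S=\{i\}$. A static term has $m_\lambda\le M^{-1/2}$, which is negligible because $\theta<1/2$. A dynamic term has
$$m_\lambda\le\xi_\ell^{-1}(\omega_{j_*}+\omega_{j_1}^{1/2})M^{-1/2}\prod_{\nu\ne i}2^{-j_\nu}.$$
If $r\ge2$, then $j_*\le\max_{\nu\ne i}j_\nu$, so $m_\lambda\le M^{-1/2}+\varepsilon2^{-j_0}$, which is negligible. If $r=1$, the sums over $\ell$ and $j_1$ are geometric, with total $O(\sqrt{\omega_J/M})=O(\varepsilon)$.

From now on $k\ge2$. Choose $i\in S$ with $\ell_i$ maximal. A minimum is at most a weighted geometric mean, so $m_\lambda\le\beta_\lambda(\sigma_{\lambda,S,i}/\beta_\lambda)^{2\theta/k}=\varepsilon2^E$, where
$$E=\log_2H-\sum_\nu j_\nu+\frac\theta k\Big[2\sum_{\nu\in S}j_\nu+2\log_2\chi_i+\sum_{\nu\in S\setminus\{i\}}(aj_\nu+Db\ell_\nu)\Big].\tag{14}$$

*Step 2: Static terms, and dynamic terms with $1\notin S$.* The last term of (14) is at most
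$$\theta\Big(\frac2k+\gamma\frac{k-1}{k^2}\Big)\sum_{\nu\in S}j_\nu .$$
By (2), the coefficient is at most one, and it is strictly less than one if $k\ge3$. A dynamic term therefore has $E\le aj_*-j_1\le-(1-a)j_0$ and is negligible. A static term is negligible unless $k=r=2$. In that case,
$$E=-(1-\theta)(j_1+j_2)+\tfrac{\theta\gamma}2\min(j_1,j_2)\le-(1-\theta)|j_1-j_2|.\tag{15}$$

*Step 3: Dynamic terms with $1\in S$ and $k=2$.* Put $\ell'=\min(\ell,j')\le j_*$ and
$$E_0=aj_*-b\ell-(1-\theta)(j_1+j')+\tfrac\theta2\big(a\max(j_1,j')+Db\ell'\big).$$
Let $\tau=2-a-2\theta-\theta a/2$. By (2), we have $\tau\ge1-a>0$, $\ \theta Db/2\le\tau+b$, and $1-\theta-\theta a/2\ge1/2$. Hence
$$\begin{aligned}E_0&=-\big(1-\theta-\tfrac{\theta a}2\big)|j_1-j'|-\tau j_*-b\ell+\tfrac{\theta Db}2\ell'\\&\le-\tfrac12|j_1-j'|-\tau(j_*-\ell')\ \le\ -c\big(|j_1-j'|+j_1-\ell\big).\end{aligned}\tag{16}$$
For $k=2$, the temporal part of (14) satisfies
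$$2\log_2\chi_i+a\sum_{\nu\in S\setminus\{i\}}j_\nu\le a\max(j_1,j').$$
This is immediate if $\chi_i=1$. If $\chi_i>1$, then $i=1$ and $j_*=j'$, and the left side is at most $aj_1-aj'$. The spatial part is at most $Db\ell'$. Thus $E\le E_0-(r-2)j_0$, and the case is negligible unless $r=2$.

*Step 4: Dynamic terms with $1\in S$ and $k\in\{3,4\}$.* Let $\Sigma$ be the sum of the levels $j_\nu$, $\nu\in S\setminus\{1\}$, with one largest level omitted. The temporal part of (14) is at most $a\sum_{\nu\in S}j_\nu$, and the spatial part is at most $Db(\ell'+\Sigma)$. Since $2+a\le k$,
$$E\le aj_*-b\ell-(1-\theta)(j_1+j'+\Sigma)+\tfrac{\theta Db}k(\ell'+\Sigma).\tag{17}$$
At $\Sigma=0$, the right side is at most $E_0-\theta aj_0/2\le-\theta aj_0/2$. For $k=4$ it is nonincreasing in $\Sigma$ by (2), so this case is negligible.

For $k=3$, the right side of (17) is affine in $\Sigma\in[0,j']$, and it remains to check $\Sigma=j'$. Put $x=\theta Db/3$. By (2),
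$$x\le\tfrac43(1-\theta)-\tfrac23e,\qquad1-\theta\ge\frac{1+a}{2+a}\ge\frac{2a}3 .$$
Using $j_1,j'\ge j_*$ and $\ell\ge\ell'$, we bound the right side of (17) by
$$\big(a-3(1-\theta)+x\big)j_*+(x-b)\ell' .$$
This is affine in $\ell'\in[0,j_*]$. It is at most $-\frac16(1-\theta)j_*$ at $\ell'=0$, and at most $-\frac13(1-\theta)j_*$ at $\ell'=j_*$. Since $j_*\ge j_0$, this case is negligible too.

*Step 5: The remaining case $k=r=2$.* Group the indices by their offset $o$. This is $j_2-j_1$ for a static term and $(j_2-j_1,\,j_1-\ell)$ for a dynamic term. Within a group, raising $j_1$ by one multiplies $\beta_\lambda$ by at most $1/2$. It multiplies each $\sigma_{\lambda,S,i}$ by $2^{\gamma/2}$ in the static case, and by at least $2^{a+(D/2-1)b}\ge2^a$ in the dynamic case.

So $m_\lambda$ is the minimum of a geometrically decreasing sequence and a geometrically increasing one. Its sum over the group is at most a constant times its maximum, which is $O(\varepsilon2^{-c|o|})$ by (15) and (16). Summing over $o$ completes the proof. ∎

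*Proof of the upper bound in Theorem 3.2.* Estimate each entry $\Phi(p)$ by $\Phi(q)$ plus the corresponding terms $\hat{\mathcal I}$. On the event of Lemma A.2, we have $\|h\|_\infty^4\lesssim\varepsilon$. By Lemmas A.1 and A.5, the resulting $\hat{\mathcal C}$ and $\hat d$ have conditional expected error $O(\varepsilon)$.

View $\mathcal C$ as a matrix acting on $\mathbb R^{D\times D}$, and let $R=\sup_{\mathcal F_\kappa}\|A^*\|<\infty$. Let $\hat A$ be the least-norm minimizer of $\|\hat{\mathcal C}A-\hat d\|$ over $\|A\|\le R$. Comparison with $A^*$ gives
$$\kappa\|\hat A-A^*\|\le\|\mathcal C\hat A-d\|\le2R\|\hat{\mathcal C}-\mathcal C\|+2\|\hat d-d\| .$$
The exceptional event has probability $O(\varepsilon)$, and the error on it is at most $2R$. ∎

### A.5 Lower bounds

**The base curve.** Choose a smooth positive density $\bar p$ on $\overline\Omega$ with nondegenerate critical points at linearly independent $z_1,\dots,z_D\in\Omega$. Choose $f_0\in C_c^\infty(\Omega)$ with $\int f_0=0$ and $\langle f_0,|z|^2\rangle\ne0$, small enough that $p^0_t=\bar p+tf_0$ stays positive.

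We claim that $\mathcal C_{p^0}$ is positive definite. If $\mathcal C_{p^0}(B,B)=0$, then $\nabla\cdot(p_t^0Bz)=0$ for almost every $t$, and by continuity for $t=0$. Evaluation at a critical point gives $\operatorname{tr}B=0$, so $Bz\cdot\nabla\bar p\equiv0$. Differentiation at $z_i$ gives $\nabla^2\bar p(z_i)Bz_i=0$. Hence $B=0$.

Choose $L_0$ with $p^0\in\mathcal F(\alpha,s,L_0/2)$, and let $2\kappa_0$ be the least eigenvalue of $\mathcal C_{p^0}$. By (4) and (5), $\mathcal C_p$ is Lipschitz in $p$ for the supremum norm. Thus $p^0+h\in\mathcal F_\kappa$ whenever $h$ has zero spatial mean and sufficiently small Hölder norms.

Put $A_0=A^*(p^0)$. For a fixed matrix $B$, define
$$\Psi_B(p)=d_p(B)-\mathcal C_p(A_0,B)=\mathcal C_p(A^*(p)-A_0,B).$$
Then $\Psi_B(p^0)=0$ and $|\Psi_B(p)|\lesssim\|A^*(p)-A_0\|$.

**Lemma A.6 (Reduction to testing).** *Let $h=\sum_\nu\varsigma_\nu h_\nu$ with signs $\varsigma_\nu=\pm1$, where the $h_\nu$ have disjoint supports and $p^0+h\in\mathcal F_\kappa$ for all signs. Put*
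$$x_\nu=n\sum_k\int_\Omega h_\nu(t_k,z)^2/p^0_{t_k}(z)\,\mathrm dz .$$
*Suppose that $\sum_\nu x_\nu^2\le1/10$ and that $|\Psi_B(p^0+h)|\ge\rho$ for at least half of the sign vectors. Then the minimax risk is at least $c\rho$.*

*Proof.* Compare the law of the data under $p^0$ with the uniform mixture over signs. With $h'$ an independent copy of $h$, their $\chi^2$ divergence satisfies
$$1+\chi^2=\mathbb E\prod_k\Big(1+\int h_{t_k}h'_{t_k}/p^0_{t_k}\Big)^n\le\prod_\nu\cosh x_\nu\le\exp(1/20).$$
Their total variation distance is therefore at most $1/8$.

For half of the signs, $\|A^*(p^0+h)-A_0\|\ge2\rho'$ with $\rho'\asymp\rho$. Consider the event $\{\|\hat A-A_0\|\le\rho'\}$. If its probability under $p^0$ is at most $7/8$, the risk at $p^0$ is at least $\rho'/8$. Otherwise its mixture probability is at least $3/4$. It then has probability at least $1/4$ under one of the separated curves, where the risk is at least $\rho'/4$. ∎

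*Proof of the lower bound in Theorem 3.2.* Throughout, $\eta>0$ is a sufficiently small constant. Each perturbation below has zero spatial mean and Hölder norms $O(\eta)$.

*Step 1: The time grid.* Since $\nabla u_I(p)=z$, equation (4) gives
$$\Psi_I(p^0+h)=\tfrac12\big\langle h(1,\cdot)-h(0,\cdot),|z|^2\big\rangle-\int_0^1\langle h(t,\cdot),z^\top A_0z\rangle\,\mathrm dt.\tag{18}$$
We have $\mathcal C_{p^0}(A_0,I)=d_{p^0}(I)\ne0$. So $z^\top A_0z$ is a nonzero quadratic form, and it is nonconstant on $\Omega$. Choose $f_1\in C_c^\infty(\Omega)$ with $\int f_1=0$ and $\langle f_1,z^\top A_0z\rangle\ne0$. With a nonzero bump $g\ge0$ supported in $(0,1)$, take
$$h=\pm\eta N^{-\alpha}f_1(z)\sum_kg\Big(\frac{t-t_k}{t_{k+1}-t_k}\Big).$$
This vanishes at all observation times, and $|\Psi_I|\gtrsim N^{-\alpha}$ by (18). Lemma A.6 gives the first term. This also settles the case of bounded $nN$, so we now assume that $nN$ is large.

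*Step 2: The endpoints.* Let $\omega=(nN)^{1/(2\alpha+1)}$. If $\omega>N$, then $\omega^{-\alpha}<N^{-\alpha}$ and Step 1 suffices. Otherwise take
$$h=\pm\eta\,\omega^{-\alpha}g(\omega(1-t))f_0(z),$$
with a bump $g$ supported in $(-1,1)$ and $g(0)=1$. The single quantity $x_\nu$ is $O(\eta^2nN\omega^{-2\alpha-1})=O(\eta^2)$. By (18), $|\Psi_I|\ge\eta\omega^{-\alpha}(c-O(1/\omega))$. Lemma A.6 gives the term $(nN)^{-\theta_1}$.

*Step 3: An identity for nonsymmetric $B$.* Fix a nonsymmetric matrix $B$. Let $v$ be the canonical velocity of $p^0$, and put
$$w=Bz-\nabla u_B(p^0),\qquad y=v+A_0z-\nabla u_{A_0}(p^0).$$
Both fields are smooth by elliptic regularity. The field $y-A_0z$ is a gradient, and $\langle\dot p^0,\varphi\rangle=\langle p^0y,\nabla\varphi\rangle$ for all $\varphi\in H^1(\Omega)$. Since $\dot p^0\ne0$, $y$ is nonzero on an open set. Since $w$ has constant nonzero curl, it vanishes on no open set. Hence there is an interior point $(t_*,z_*)$ where the values $y_*$ and $w_*$ are both nonzero.

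Let $p=p^0+h$ and $U=u_B(p)-u_B(p^0)$. By (5),
$$\langle p\nabla U,\nabla\varphi\rangle=\langle hw,\nabla\varphi\rangle\qquad\text{for all }\varphi\in H^1(\Omega).\tag{19}$$
Taking $\nabla\varphi=y-A_0z$ in (19), we obtain
$$\langle\dot p,U\rangle-\langle pA_0z,\nabla U\rangle=\langle\dot h,U\rangle-\langle hy,\nabla U\rangle+\langle hw,y-A_0z\rangle .$$
The remaining part of $\Psi_B(p)$ involves $u_B(p^0)$ and is linear in $h$, because $\Psi_B(p^0)=0$. Therefore, if $h=\Delta\psi$ with $\psi$ compactly supported,
$$\Psi_B(p)=\Lambda(h)-\int_0^1\langle\nabla\dot\psi+y\Delta\psi,\nabla U\rangle\,\mathrm dt\tag{20}$$
for a linear functional $\Lambda$.

*Step 4: Travelling waves.* For $\psi_0\in C_c^\infty((0,1)^{1+D})$ and constant vectors $y,w$, define
$$I_1(w)=\iint\nabla\dot\psi_0\cdot(\nabla^2\psi_0\,w),\qquad I_2(y,w)=\iint\Delta\psi_0\ y\cdot(\nabla^2\psi_0\,w).$$
Choose a unit vector $\mathbf e$ with $(\mathbf e\cdot y_*)(\mathbf e\cdot w_*)\ne0$. With a nonzero bump $g$, take
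$$\psi_0=g(t,z)\cos\big(k_0[(\mathbf e\cdot y_*)t+\mathbf e\cdot z]\big).$$
As $k_0\to\infty$, both $I_1(w_*)$ and $I_2(y_*,w_*)$ equal
$$\tfrac12k_0^4(\mathbf e\cdot y_*)(\mathbf e\cdot w_*)\iint g^2+O(k_0^3).$$
Fix a large $k_0$. By continuity, there is a fixed box around $(t_*,z_*)$ on which $I_1(w(t,z))$ and $I_2(y(t,z),w(t,z))$ have a common sign and are bounded away from zero.

Put $\delta=(nN)^{-2/(4+\gamma)}$, $\omega=\delta^{-a}$ and $\xi=\delta^{-b}$. Then
$$\rho:=\delta^2(1+\omega/\xi)\asymp\delta^{2-e}=(nN)^{-\theta_2}.$$
If $\omega>N$, then $\rho\lesssim\delta<N^{-\alpha}$ and Step 1 suffices. Assume $\omega\le N$. Place $\asymp\omega\xi^D$ disjoint boxes with sides $1/\omega$ in time and $1/\xi$ in space inside the fixed box. Let $(\tau_\nu,z_\nu)$ be their corners, and set
$$h=\Delta\psi,\qquad\psi=\eta\delta\xi^{-2}\sum_\nu\varsigma_\nu\,\psi_0\big(\omega(t-\tau_\nu),\xi(z-z_\nu)\big).$$
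Each box meets $O(N/\omega)$ observation times, so $x_\nu\lesssim\eta^2\delta^2nN/(\omega\xi^D)$. Hence
$$\sum_\nu x_\nu^2\lesssim\eta^4(nN)^2\delta^{4+\gamma}=\eta^4 .$$

*Step 5: Separation.* Put $\tilde U=w\cdot\nabla\psi/p^0$, so that $\nabla\tilde U=\nabla^2\psi\,w/p^0+O(\delta/\xi)$. The field $X$ with components
$$X_i=\sum_k\partial_k(w_i\partial_k\psi-w_k\partial_i\psi)$$
is compactly supported and divergence-free, hence orthogonal to gradients. It equals $hw-\nabla^2\psi\,w+O(\delta/\xi)$. Therefore
$$hw-p\nabla\tilde U=X+O(\delta/\xi+\delta^2).$$
Testing (19) with $\varphi=U-\tilde U$ gives $\|\nabla U-\nabla\tilde U\|_2\lesssim\delta/\xi+\delta^2$.

Insert this in (20) and use $|\nabla\dot\psi+y\Delta\psi|\lesssim\delta(1+\omega/\xi)$. Then freeze the smooth coefficients at the corner of each box. As $nN\to\infty$, uniformly in the signs,
$$\Psi_B(p)=\Lambda(h)-\frac{\eta^2\delta^2}{\omega\xi^D}\sum_\nu\left.\frac{(\omega/\xi)I_1(w)+I_2(y,w)}{p^0}\right|_{(\tau_\nu,z_\nu)}+o(\rho).$$
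The middle term does not depend on the signs, and its magnitude is at least $c\eta^2\rho$. The term $\Lambda(h)$ changes sign when all signs are reversed. Thus $|\Psi_B(p)|\gtrsim\rho$ for at least half of the sign vectors, and Lemma A.6 gives the term $(nN)^{-\theta_2}$. The largest of the three lower bounds is comparable to their sum. ∎

**Limitations.** Theorem 3.1 covers all $AC^2$ curves, but its constant depends on the curve. Theorem 3.2 requires densities bounded below on a fixed, known domain. It does not treat moving or singular supports, which arise for most exactly linear flows, and faster rates may hold if exact linearity is assumed. The optimal estimator uses the class parameters and solves elliptic equations, and we make no claim about its computational cost. Both theorems keep $D$ and the observables fixed.
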